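\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sd}{\mathsf{sd}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Quantum Algorithms for Linear Regressions:\\ Row and Entry Query Complexity without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In least squares regression one is given $A\in\R^{n\times d}$ and $b\in\R^n$ and must minimize $\|Ax-b\|_2^2$ to within a factor $1+\epsilon$. Song, Yin and Zhang gave a quantum algorithm with $\wt O(\sqrt{nd}/\epsilon)$ row queries and running time $\wt O(\sqrt n d^{1.5}/\epsilon+d^\omega/\epsilon)$. We determine the quantum query complexity up to absolute constants, for all $\epsilon$ below a fixed constant. It is $\Theta(\min\{n,\sqrt{nd}\,\epsilon^{-1/4}\})$ for row queries, with no logarithmic factor. For entry queries it is larger by a factor $\Theta(d)$, even when the entries have logarithmically many bits. Hence the leading term of our running time $\wt O(\sqrt n d^{1.5}\epsilon^{-1/4}+d^\omega)$ is optimal whenever it is below the input size. We also settle multiple and ridge regression. With $N$ responses and statistical dimension $s$, the row query complexity is $\Theta(\min\{n,\sqrt{ns/\epsilon},\sqrt n\,(sdN/\epsilon)^{1/4}\})$.
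\end{abstract}

\tableofcontents

\section{Introduction}

Fitting a linear model by least squares is a basic task in statistics, learning and numerical computation. Often the observations far outnumber the features, and reading them is the main expense. We consider three standard forms of the task, each with an accuracy parameter $\epsilon\in(0,1)$.

\begin{definition}[Linear regression]
On input $A\in\R^{n\times d}$ and $b\in\R^n$, find $x\in\R^d$ with
\[ \|Ax-b\|_2^2\le(1+\epsilon)\min_{x'}\|Ax'-b\|_2^2. \]
\end{definition}

Classically this takes $O(nd)+\poly(d/\epsilon)$ time \cite{cw13,nn13}, and $\Omega(n)$ rows must be read. The next problem fits several responses at once.

\begin{definition}[Multiple regression]
On input $A\in\R^{n\times d}$ and $B\in\R^{n\times N}$, find $X\in\R^{d\times N}$ with
\[ \|AX-B\|_F^2\le(1+\epsilon)\min_{X'}\|AX'-B\|_F^2. \]
\end{definition}

A quadratic penalty lowers the effective number of parameters from $d$ to the statistical dimension $\sd_\lambda(A)$ (Definition~\ref{def:sd}), which sketching algorithms can exploit \cite{acw17}.

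\begin{definition}[Ridge regression]
On input $A\in\R^{n\times d}$, $b\in\R^n$ and $\lambda>0$, find $x\in\R^d$ with
\[ \|Ax-b\|_2^2+\lambda\|x\|_2^2\le(1+\epsilon)\min_{x'}\big(\|Ax'-b\|_2^2+\lambda\|x'\|_2^2\big). \]
\end{definition}

The algorithms built on quantum linear algebra \cite{wan17,cgj19,sha23} have costs that grow with the condition number. Song, Yin and Zhang \cite{syz23} removed this dependence by using the quantum leverage score sampling of Apers and Gribling \cite{ag23}. Liu and Ji \cite{lj25} extended the approach to other losses, with leading time $\wt O(r\sqrt{nd}/\epsilon)$ for row sparsity $r$.

The lower bounds in this literature are smaller. Shao \cite{sha23} proves $\Omega(\sqrt n+d)$ for approximating the minimizer, and \cite{ag23} proves that spectral approximation needs $\Omega(\sqrt{nd})$ row queries. Three gaps remain between these results and the algorithms: the dependence on $\epsilon$, the logarithmic factors, and the factor $d$ paid for reading a whole row at every query.
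\begin{center}
\emph{How many rows, and how many entries, must a quantum algorithm for regression query?}
\end{center}
We answer both questions up to absolute constants for linear regression, and the first one for all three problems.

\subsection{Our Results}

A query may access the responses as well as $A$ (Section~\ref{sub:model}). All our algorithms succeed with probability $0.999$. The lower bounds hold for success probability $2/3$ and $\epsilon\le10^{-6}$.

For linear regression, the main theorem of \cite{syz23} gives $\wt O(\sqrt{nd}/\epsilon)$ row queries and $\wt O(\sqrt nd^{1.5}/\epsilon+d^\omega/\epsilon)$ time, where $\omega$ is the matrix multiplication exponent. Their lemmas also give $\wt O(\sqrt{nd/\epsilon})$ queries if fewer rows are sampled.

\begin{theorem}[Linear regression, informal version of Theorems~\ref{thm:upper}, \ref{thm:linear}, \ref{thm:row} and \ref{thm:entry}]
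Let $n\ge d\ge r$ and $Q=\min\{n,\sqrt{nd}\,\epsilon^{-1/4}\}$. For linear regression with at most $r$ nonzero entries in each row of $A$,
\begin{itemize}
\item $\Theta(Q)$ row queries are necessary and sufficient;
\item $\Theta(rQ)$ entry queries are necessary and sufficient, and the lower bound holds for entries of $O(\log(n/\epsilon))$ bits;
\item time $\wt O(dQ+d^\omega)$ is sufficient.
\end{itemize}
\end{theorem}

So the exponent in $\sqrt n d^{1.5}$ cannot be lowered. A spectral approximation of $[A\ b]$ solves regression, so the term $r\sqrt{nd}$ in the running time of \cite{ag23} is also necessary at small constant accuracy.

For multiple regression, the bound of \cite{syz23} is again $\wt O(\sqrt{nd}/\epsilon)$. The true complexity grows as $N^{1/4}$ until $N=1/\epsilon$, and then stops growing.

\begin{theorem}[Multiple regression, informal version of Theorems~\ref{thm:upper}, \ref{thm:row} and \ref{thm:entry}]
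Let $n\ge d\ge r$ and $Q=\min\{n,\sqrt{nd/\epsilon},\sqrt{nd}\,(N/\epsilon)^{1/4}\}$. For multiple regression with row sparsity $r$,
\begin{itemize}
\item $\Theta(Q)$ row queries are necessary and sufficient;
\item $\Omega(rQ)$ entry queries are necessary and $O((r+N)Q)$ are sufficient.
\end{itemize}
\end{theorem}

For ridge regression, \cite{syz23} states $\wt O(\sqrt{n\,\sd_\lambda(A)}/\epsilon)$ row queries. Chen and de Wolf \cite{cd23} study a different, norm-constrained problem with additive error. We find that the ambient dimension matters as well as the statistical one.

\begin{theorem}[Ridge regression, informal version of Theorems~\ref{thm:upper} and \ref{thm:row}]
Let $1\le s\le d$ and $\lambda>0$. On inputs with $\sd_\lambda(A)\le s$, the row query complexity of ridge regression is
\[ \Theta\big(\min\{n,\ \sqrt{ns/\epsilon},\ \sqrt n\,(sd/\epsilon)^{1/4}\}\big). \]
\end{theorem}

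The algorithm without logarithmic factors is optimal in queries, and we do not bound its gate count. The time bound comes from a second algorithm, which we give for linear regression only. Both query the responses in superposition, whereas \cite{syz23} reads only the sampled responses.

\paragraph{Techniques and their sources.}
Logarithms usually enter through matrix concentration and through error reduction of subroutines. We avoid both by designing a classical procedure that is analyzed only in expectation, and converting it into a quantum algorithm in a single step.

The conversion extends the guessing-tree method \cite{ll16,bt20,cmp22} by a hidden accumulator that is read with Gaussian noise. The accumulator takes the place of multivariate mean estimation \cite{jor05,chj22}, which \cite{ag23} already combined with preconditioning. Finding the large summands and estimating the rest is an idea from quantum summation \cite{hei02}. On the classical side we use online row sampling \cite{cmp16}, a leave-one-out argument in the spirit of \cite{mr22}, and sketched Newton steps as in \cite{pw16}.

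For the entry lower bound, we hide each row of a hard instance by a real-valued analogue of linear secret sharing \cite{sha79}. The masks cancel after a change of variables in the regression problem. Bernstein's inequality for band-limited functions shows that masks of logarithmic length suffice against quantum queries.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and lists the tools we cite. Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:lower} gives the lower bounds.

\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:model} describes the query models. Section~\ref{sub:sd} puts the three problems in a common form. Section~\ref{sub:tools} collects known quantum results.

\paragraph{Notations.}
The rows of $A$ and $B$ are $a_i^\top$ and $b_i^\top$. We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, $\circ$ for the entrywise product, and $H^\dagger$ for the pseudoinverse. For $H\succeq0$, let $\|Z\|_H^2=\tr(Z^\top HZ)$. The symbols $O,\Omega,\Theta$ hide absolute constants only, and $\wt O$ also hides powers of $\log(nd/\epsilon)$.

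\subsection{Query Models}\label{sub:model}

The input is a string $z$ with symbols $z_i=(a_i,b_i)$ in a known finite set $\Sigma\subset\R^{d+N}$, for instance the vectors of a given word length. Our upper bounds do not depend on $\Sigma$.

A \emph{row query} is a quantum query to $z$. An \emph{entry query} is a quantum query that returns one entry of $A$ or $B$, or the position of the $j$-th nonzero entry of a row of $A$. A row query can be simulated by $O(r+N)$ entry queries, and an entry query by two row queries.

When we count queries, operations that do not depend on the input are free. When we count time, we use quantum-readable classical memory and unit-cost arithmetic, as in \cite{ag23,syz23}.

\subsection{Statistical Dimension}\label{sub:sd}

For $\lambda\ge0$, define
\[ f(X)=\|AX-B\|_F^2+\lambda\|X\|_F^2,\qquad M=A^\top A+\lambda I,\qquad X^*=M^\dagger A^\top B,\qquad \OPT=f(X^*). \]
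Then $f(X)=\OPT+\|X-X^*\|_M^2$. Call $X$ an \emph{$\epsilon$-solution} if $f(X)\le(1+\epsilon)\OPT$. Let $\mathcal V$ be the range of $M$.

\begin{definition}[Statistical dimension, see \cite{acw17}]\label{def:sd}
Let $\sd_\lambda(A)=\tr(A^\top AM^\dagger)=\sum_j\mu_j/(\mu_j+\lambda)$, where $\mu_j$ ranges over the positive eigenvalues of $A^\top A$.
\end{definition}

Deleting rows cannot increase $\sd_\lambda$. Throughout, $s\in[1,d]$ is a known upper bound on $\sd_\lambda(A)$. The choice $s=d$ is always valid. For $\eta\in(0,1]$, put
\[ k(\eta)=\min\{s/\eta,\ \sqrt{sdN/\eta}\}. \]
Note that $k(\eta)\ge s/\sqrt\eta$ and $\sqrt2\,k(\eta)\le k(\eta/2)\le2k(\eta)$.

\subsection{Quantum Tools}\label{sub:tools}

Let $g$ be a function on a set of strings, and let $(\Delta_j)_{z,z'}=\mathbf 1[z_j\ne z'_j]$. The adversary bound $\Adv(g)$ is the maximum of $\|\Gamma\|$ over real symmetric matrices $\Gamma$ that vanish when $g(z)=g(z')$ and satisfy $\|\Gamma\circ\Delta_j\|\le1$ for all $j$.

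\begin{lemma}[\cite{hls07}; Theorems 1.1 and 4.1 in \cite{lmr11}]\label{lem:adv}
Let $\mathcal D\subseteq\Sigma^n$, where $\Sigma$ is any finite set.
\begin{itemize}
\item {\bf Part 1.} A function $g$ on $\mathcal D$ has bounded-error quantum query complexity $\Theta(\Adv(g))$.
\item {\bf Part 2.} Let $\psi^z$, for $z\in\mathcal D$, be unit vectors and let $C\ge1$. Suppose that
\[ 1-\langle\psi^z,\psi^{z'}\rangle=\sum_{i:z_i\ne z'_i}\langle u_{z,i},v_{z',i}\rangle\qquad(z,z'\in\mathcal D) \]
for vectors with $\sum_i\|u_{z,i}\|^2\le C$ and $\sum_i\|v_{z,i}\|^2\le C$. Then $O(C)$ queries suffice to prepare $\psi^z$ within trace distance $10^{-4}$.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{bbc01,fggs99}]\label{lem:poly}
Consider a quantum algorithm with $T$ queries.
\begin{itemize}
\item {\bf Part 1.} Its acceptance probability, on all strings over the alphabet, is a sum of functions that each depend on at most $2T$ symbols.
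\item {\bf Part 2.} If it identifies each string of $\mathcal C\subseteq\{0,1\}^D$ with probability at least $2/3$, then $|\mathcal C|\le\frac32\sum_{j\le T}\binom Dj$.
\end{itemize}
\end{lemma}

The next two results are used only for the time bound.

\begin{lemma}[Theorem 3.1 in \cite{ag23}]\label{lem:ag}
Given query access to $A\in\R^{n\times d}$, a quantum algorithm running in time $\wt O(d\sqrt{nd}+d^\omega)$ returns, with high probability, a matrix $\wt A$ with $\wt O(d)$ rows such that $0.9\wt A^\top\wt A\preceq A^\top A\preceq1.1\wt A^\top\wt A$.
\end{lemma}

\begin{lemma}[Theorem 1.1 and Remark 1.2 in \cite{ko23}]\label{lem:ko}
Suppose a circuit of size $S$ samples a real random variable of variance at most $\sigma^2$. Its mean can be estimated within $\theta$, with failure probability $10^{-4}$, in quantum time $\wt O(S\lceil\sigma/\theta\rceil)$.
\end{lemma}

\section{Multiple, Ridge and Linear Regression}\label{sec:upper}

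Section~\ref{sub:scan} defines a class of classical procedures and simulates them with few quantum queries. Sections~\ref{sub:sample}, \ref{sub:solve} and \ref{sub:grad} construct three such procedures: a sampler, a constant-accuracy solver and a gradient estimator. Section~\ref{sub:time} treats the running time. Section~\ref{sub:main} assembles the theorems.

\subsection{From Scans to Quantum Queries}\label{sub:scan}

\begin{definition}[Scan]
A \emph{scan} makes a fixed number of passes of $n$ steps each. It maintains a \emph{record}, which initially holds only a random seed. Each pass has an accumulator in $\R^{d\times N}$, which starts at zero and is not part of the record.

In each step, the record determines an index $i$, a set $\mathcal K\subseteq\Sigma$ and a map $v:\Sigma\to\R^{d\times N}$.
\begin{itemize}
\item If $z_i\in\mathcal K$, the row is \emph{kept}: $z_i$ is appended to the record. The \emph{charge} is $1$.
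\item Otherwise $\perp$ is appended to the record, and $v(z_i)$ is added to the accumulator. The charge is $\|v(z_i)\|_F^2$.
\end{itemize}
At the end of a pass, its \emph{reading} is appended to the record. This is the accumulator plus a fresh matrix of independent standard Gaussians. The output is a function of the final record.

Suppose the steps are divided in advance into blocks, where block $j$ has $n_j$ steps and expected total charge at most $g_j>0$ on every admissible input. We then say that the scan has \emph{cost} $\sum_j\sqrt{n_jg_j}$.
\end{definition}

We take $v=0$ unless stated otherwise. The charge bounds of our subroutines hold for all values of their arguments, so costs add when subroutines are run in sequence with fresh randomness.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that a scan of cost $C\ge1$ gives a correct output with probability at least $1-\delta$ on every admissible input. Then a quantum algorithm with $O(C)$ row queries does so with probability at least $1-\delta-10^{-4}$.
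\end{lemma}

\begin{proof}
Let $T$ be the number of steps. A complete record consists of a seed, one slot with values in $\Sigma\cup\{\perp\}$ per step, and one matrix per pass. Give the set $\mathcal R$ of complete records the product of the seed distribution, counting measure and Lebesgue measure.

Run $t$ steps on input $z$. Fill the later slots with $\perp$, and let the matrix of each pass be its present accumulator plus its Gaussian noise. Let $\psi_t^z\in L^2(\mathcal R)$ be the square root of the density of this random record. The vector $\psi_0^z$ does not depend on $z$, and measuring $\psi_T^z$ samples the final record.

Step $t$ acts on $\mathcal R$ as follows. It finds $(i,\mathcal K,v)$ from the seed, the earlier slots and the matrices of earlier passes, which we call the control coordinates. If $z_i\in\mathcal K$, it exchanges $\perp$ and $z_i$ in slot $t$. Otherwise it translates the matrix of the current pass by $v(z_i)$. This is a measure-preserving bijection that fixes the control coordinates. Hence $\psi^z_t=W_t^z\psi^z_{t-1}$ for a unitary $W_t^z$. Let $\Pi_{t,i}$ project onto the records that select index $i$. It commutes with $W_t^z$, and $W_t^z\Pi_{t,i}$ depends on $z$ only through $z_i$.

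Given $z$ and the control coordinates, the accumulator is determined, so the current matrix is Gaussian with identity covariance. Translation by $v$ moves the square root of such a density by squared distance $2(1-e^{-\|v\|_F^2/8})\le\|v\|_F^2/4$. Keeping a row gives squared distance $2$. Therefore
\[ \|\psi_t^z-\psi_{t-1}^z\|^2\le2\,\E[\text{charge of step }t]. \]

Put $\alpha^z_{t,i}=\Pi_{t,i}\psi^z_{t-1}$ and $\beta^z_{t,i}=\Pi_{t,i}\psi^z_t$. If $z_i=z_i'$, then $\langle\alpha^z_{t,i},\alpha^{z'}_{t,i}\rangle=\langle\beta^z_{t,i},\beta^{z'}_{t,i}\rangle$. Telescoping over $t$ gives
\[ 1-\langle\psi_T^z,\psi_T^{z'}\rangle=\sum_{i:z_i\ne z'_i}\sum_t\Big(\langle\alpha^z_{t,i}-\beta^z_{t,i},\alpha^{z'}_{t,i}\rangle+\langle\beta^z_{t,i},\alpha^{z'}_{t,i}-\beta^{z'}_{t,i}\rangle\Big). \]
Let $w_t=\sqrt{n_j/g_j}$ for $t$ in block $j$. The identity in Part 2 of Lemma~\ref{lem:adv} then holds with
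\[ u_{z,i}=\bigoplus_t\Big(\sqrt{w_t}(\alpha^z_{t,i}-\beta^z_{t,i}),\ \frac{\beta^z_{t,i}}{\sqrt{w_t}}\Big),\qquad v_{z,i}=\bigoplus_t\Big(\frac{\alpha^z_{t,i}}{\sqrt{w_t}},\ \sqrt{w_t}(\alpha^z_{t,i}-\beta^z_{t,i})\Big). \]
Both $\sum_i\|u_{z,i}\|^2$ and $\sum_i\|v_{z,i}\|^2$ equal $\sum_t(w_t\|\psi_t^z-\psi^z_{t-1}\|^2+1/w_t)\le3C$. So we can prepare $\psi_T^z$ within trace distance $10^{-4}$ with $O(C)$ queries, and measure it.

There are finitely many inputs, so these vectors span a finite-dimensional space, to which we compress the measurement. Finitely many outcomes suffice, because outputs that are correct for the same set of inputs can be merged.
\end{proof}

\subsection{Sampling with Guarantees in Expectation}\label{sub:sample}

The scan \textsc{Sample} visits the rows in uniformly random order, starting from $H_0=\lambda I$. If the $t$-th row visited is $a=a_i$, it is kept with probability
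\[ p_t=\begin{cases}\min\{1,a^\top H_{t-1}^\dagger a\}&\text{if }a\in\mathrm{range}(H_{t-1}),\\ 1&\text{otherwise,}\end{cases} \]
using a uniform threshold from the seed. Set $\xi_i=1/p_t$ if the row is kept and $\xi_i=0$ otherwise, and let $H_t=H_{t-1}+\xi_iaa^\top$. Finally, write $H=H_n$ and $\ell_i=a_i^\top H^\dagger a_i$.

This is online row sampling \cite{cmp16} without oversampling, so $H$ need not be a spectral approximation of $M$. We analyze it by a barrier argument as in \cite{bss12,cmp16}, and use the random order as in \cite{clm15,gk19}.

\begin{lemma}\label{lem:sample}
The matrix $H$ has range $\mathcal V$. Moreover,
\begin{itemize}
\item {\bf Part 1.} $\E\xi_i=1$ whenever $a_i\ne0$, so $\E H=M$.
\item {\bf Part 2.} $\E H^\dagger\preceq2M^\dagger$, so $\E\sum_i\ell_i\le2s$.
\item {\bf Part 3.} \textsc{Sample} has cost $O(\sqrt{ns})$.
\end{itemize}
\end{lemma}

\begin{proof}
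Fix the order and number the rows accordingly. Let $M_t=\lambda I+\sum_{i\le t}a_ia_i^\top$. A row outside the current range is always kept, so $H_t$ and $M_t$ have the same range. Part 1 holds because $p_t>0$ for every nonzero row.

For Part 2, fix $T\le n$ and let $P_t=H_t+\frac12\sum_{t<i\le T}a_ia_i^\top$ for $0\le t\le T$. All these matrices have the range of $M_T$, and we take inverses on that space. We claim that $\E[P_t^{-1}\mid H_{t-1}]\preceq P_{t-1}^{-1}$.

If $p_t\in\{0,1\}$, then $P_t\succeq P_{t-1}$ and the claim holds. Otherwise write $a=a_t$ and $K=P_{t-1}-\frac12aa^\top\succeq H_{t-1}$. Since $a$ lies in the range of $H_{t-1}$, the matrix $K$ is invertible, and $q:=a^\top K^{-1}a\le p_t$. By the Sherman--Morrison formula,
\[ \E[P_t^{-1}\mid H_{t-1}]=K^{-1}-\frac{K^{-1}aa^\top K^{-1}}{1+q/p_t}\preceq K^{-1}-\frac{K^{-1}aa^\top K^{-1}}{2+q}=P_{t-1}^{-1}. \]
This proves the claim. Hence $\E H_T^\dagger\preceq P_0^\dagger\preceq2M_T^\dagger$ for every $T$, which gives Part 2.

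For Part 3, let $\tau_t=a_t^\top M_t^\dagger a_t$. If $a_t$ is outside the range of $M_{t-1}$, then $\tau_t=1$. Otherwise $\tau_t=q/(1+q)$, where now $q=a_t^\top M_{t-1}^\dagger a_t$, and the bound just proved gives $\E p_t\le\min\{1,2q\}$. In both cases $\E p_t\le3\tau_t$.

Now let the order be random. Given the set of the first $t$ rows, the last of them is uniform in that set. The mean of $\tau_t$ is therefore the statistical dimension of these rows divided by $t$. So step $t$ has expected charge at most $3s/t$. With one block per step, the cost is $\sum_t\sqrt{3s/t}=O(\sqrt{ns})$.
\end{proof}

\subsection{From Sampling to Regression}\label{sub:solve}

The next lemma supplies both the starting point and the Newton steps.

\begin{lemma}[Constant-accuracy solver]\label{lem:solve}
Assume the following setting.
\begin{itemize}
\item $G\in\R^{d\times N}$ is known and has columns in $\mathcal V$.
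\item $\phi_i(Z)=\|Z^\top a_i-c_i\|_2^2$, where either $c_i=b_i$ for all $i$, or $c_i=0$ for all $i$.
\item $Z^*$ minimizes $F(Z)=\sum_i\phi_i(Z)+\lambda\|Z\|_F^2-2\langle G,Z\rangle$ and has columns in $\mathcal V$.
\item $\Phi=\sum_i\phi_i(Z^*)+\lambda\|Z^*\|_F^2$.
\end{itemize}
Then a scan of cost $O(\sqrt{ns})$ outputs $\wh Z$, with columns in $\mathcal V$, such that $\E\|\wh Z-Z^*\|_M^2\le\Phi/32$.
\end{lemma}

\begin{proof}
We may ignore rows with $a_i=0$, since this shifts $F$ by a constant and does not increase $\Phi$. Let $\gamma=1/200$ and run \textsc{Sample}. In a second pass, keep row $i$ independently with probability $p_i=\min\{1,\ell_i/\gamma^2\}$. Set $\zeta_i=1/p_i$ if it is kept and $\zeta_i=0$ otherwise. This pass has expected charge at most $2s/\gamma^2$, so the total cost is $O(\sqrt{ns})$. Output the minimizer $\wh Z$, with columns in $\mathcal V$, of
\[ \wh F(Z)=\sum_i(\zeta_i+\gamma\xi_i)\phi_i(Z)+(1+\gamma)\lambda\|Z\|_F^2-2\langle G,Z\rangle. \]

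We first show that
\begin{equation}\label{eq:loo}
\E[\zeta_i\phi_i(\wh Z)]\ge(1-2\gamma)\,\E\phi_i(\wh Z).
\end{equation}
Condition on the first pass and on all $\zeta_j$ with $j\ne i$. The case $p_i=1$ is immediate. Otherwise let $Z^0$ and $Z^1$ be the minimizers for $\zeta_i=0$ and $\zeta_i=1/p_i$. When $\zeta_i=0$, the function $\wh F$ equals $\|Z-Z^0\|_K^2$ plus a constant, for some $K\succeq\gamma H$. The optimality condition for $Z^1$ gives
\[ (Z^1)^\top a_i-c_i=\frac{(Z^0)^\top a_i-c_i}{1+a_i^\top K^\dagger a_i/p_i},\qquad 0\le\frac{a_i^\top K^\dagger a_i}{p_i}\le\frac{\ell_i}{\gamma p_i}=\gamma. \]
The conditional mean of $\zeta_i\phi_i(\wh Z)$ is thus $\phi_i(Z^1)\ge(1+\gamma)^{-2}\phi_i(Z^0)$, while that of $\phi_i(\wh Z)$ is at most $\phi_i(Z^0)$. This proves Eq.~\eqref{eq:loo}.

Let $e=\E\|\wh Z-Z^*\|_M^2=\E F(\wh Z)-F(Z^*)$. It is finite because $\wh Z$ takes finitely many values. We have
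\[ \E F(\wh Z)-2\gamma\,\E\sum_i\phi_i(\wh Z)\le\E\wh F(\wh Z)\le\E\wh F(Z^*)=F(Z^*)+\gamma\Phi. \]
Here the first step uses Eq.~\eqref{eq:loo}, the second uses the minimality of $\wh Z$, and the third uses $\E\zeta_i=\E\xi_i=1$. Also $\E\sum_i\phi_i(\wh Z)\le2\Phi+2e$. Hence $e\le5\gamma\Phi+4\gamma e$, which gives $e\le\Phi/32$.
\end{proof}

\subsection{Estimating the Gradient}\label{sub:grad}

\begin{lemma}\label{lem:grad}
Assume the following setting.
\begin{itemize}
\item $X\in\R^{d\times N}$ and $\eta\in(0,1]$ are known.
\item $\rho_i=X^\top a_i-b_i$ and $G=M(X-X^*)=\lambda X+\sum_ia_i\rho_i^\top$.
\end{itemize}
Then a scan of cost $O(\sqrt{n\,k(\eta)})$ outputs $\wh G$, with columns in $\mathcal V$, such that $\E\|\wh G-G\|_{M^\dagger}^2\le\eta f(X)$.
\end{lemma}

\begin{proof}
Let $S=\sum_i\|\rho_i\|_2^2\le f(X)$. Run \textsc{Sample}, whose cost is within the bound since $s\le k(\eta)$. We give one estimator for each term of the minimum that defines $k(\eta)$.

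\emph{First estimator.} Keep row $i$ independently with probability $p_i=\min\{1,\ell_i/\eta\}$, and output $\wh G=\lambda X+\sum_{i\text{ kept}}a_i\rho_i^\top/p_i$. The pass has expected charge at most $2s/\eta$. Let $\tau_i=a_i^\top M^\dagger a_i$. Given $H$, the estimator is unbiased, and its mean squared error in the norm $\|\cdot\|_{M^\dagger}$ is at most
\[ \eta\sum_{i:a_i\ne0}\|\rho_i\|_2^2\,\tau_i/\ell_i. \]
By Cauchy--Schwarz, $\tau_i^2\le\ell_i\cdot a_i^\top M^\dagger HM^\dagger a_i$. Since $\E H=M$, we get $\E[\tau_i/\ell_i]\le1$. So the mean squared error is at most $\eta S$.

\emph{Second estimator.} Independently run \textsc{Sample} in dimension one on the numbers $\|\rho_i\|_2$, with no regularization. By Lemma~\ref{lem:sample}, this costs $O(\sqrt n)$ and returns a number $\wh S$ that vanishes exactly when $S=0$. If $\wh S=0$, leave the next pass idle and output $\lambda X=G$. Otherwise $\E\wh S=S$ and $\E[1/\wh S]\le2/S$. Put
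\[ \sigma^2=\frac{\eta\wh S}{dN},\qquad v_i=\sigma^{-1}(H^\dagger)^{1/2}a_i\rho_i^\top. \]
In the next pass, keep row $i$ if $\|v_i\|_F>1$, and otherwise add $v_i$ to the accumulator. If $Y$ is the reading and $\Xi$ is its Gaussian noise, the output is
\[ \wh G=\lambda X+\sum_{i\text{ kept}}a_i\rho_i^\top+\sigma H^{1/2}Y=G+\sigma H^{1/2}\Xi. \]
By independence, $\E\|\wh G-G\|_{M^\dagger}^2=\E[\sigma^2]\cdot N\,\E\tr(M^\dagger H)\le\eta S$. The total charge of the pass is
\[ \sum_i\min\{1,\|v_i\|_F^2\}\le\sum_i\|v_i\|_F=\frac1\sigma\sum_i\sqrt{\ell_i}\,\|\rho_i\|_2\le\Big(\frac{S}{\sigma^2}\sum_i\ell_i\Big)^{1/2}. \]
By Jensen's inequality and independence, its mean is at most $2\sqrt{sdN/\eta}$.

For either estimator, we treat the last pass as a single block.
\end{proof}

\subsection{Computing the Running Time}\label{sub:time}

If logarithmic factors are allowed, standard circuits can replace Lemma~\ref{lem:sim}.

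\begin{lemma}\label{lem:time}
Let $N=1$, $\lambda=0$, $n\ge d$ and $k=d/\sqrt\epsilon$. An $\epsilon$-solution can be found with probability $0.999$ in quantum time $\wt O(d\min\{n,\sqrt{nk}\}+d^\omega)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ag} to $[A\ b]$, obtaining $[\wt A\ \wt b]$ with $m=\wt O(d)$ rows. In time $\wt O(d^\omega)$, compute $W=\wt A^\dagger$, $x_0=W\wt b$ and $S=\|\wt Ax_0-\wt b\|_2^2$. Then $0.9S\le\OPT\le f(x_0)\le1.1S$, so we are done if $S=0$. Moreover $\|AW\|^2\le1.1$, and $I-WW^\top M$ contracts $\|\cdot\|_M$ by a factor $0.1$.

Starting from $x_0$, repeat $x\leftarrow x-W\wh\mu$, where $\wh\mu$ approximates $\mu=W^\top A^\top(Ax-b)$ within Euclidean distance $\sqrt{\epsilon S}/4$. The error $e=\|x-x^*\|_M$ starts below $\sqrt S/2$, and one iteration makes it at most $0.1e+0.27\sqrt{\epsilon S}$. So $f(x)\le2S$ throughout, and after $O(\log(2/\epsilon))$ iterations $e^2\le\epsilon S/4\le\epsilon\OPT$.

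It remains to compute $\wh\mu$. If $k\ge n$, compute $\mu$ exactly. Otherwise let $\rho_i=a_i^\top x-b_i$. At most $2k$ rows have $\rho_i^2>S/k$. Find them by repeated Grover search and add up their contribution to $\mu$, in time $\wt O(d\sqrt{nk})$.

Let $\mu'$ be the contribution of the other rows, so that $\|\mu'\|_2\le1.5\sqrt S$. For $u\in[0,1]^m$, the number $\langle u,\mu'\rangle$ is the mean over uniform $i$ of
\[ n\,\langle a_i,Wu\rangle\,\rho_i\,\mathbf 1[\rho_i^2\le S/k]. \]
The second moment of this variable is at most $1.1\,nmS/k$. Once $Wu$ is computed, a sample takes time $\wt O(d)$. Put $\theta=\sqrt{\epsilon S/m}/400$. Lemma~\ref{lem:ko} estimates $\langle u,\mu'\rangle$ within $\theta$ in time $\wt O(dm\sqrt{n/(k\epsilon)})=\wt O(d\sqrt{nk})$.

We recover $\mu'$ by Jordan's method \cite{jor05}. Let $P$ be the least power of two with $100\theta P\ge8\sqrt S$. Prepare the uniform superposition over $u\in\{0,1/P,\dots,1-1/P\}^m$. Run the estimator coherently, apply the phase $\exp(2\pi\mathrm i\cdot\text{estimate}/(100\theta))$, and undo the estimator.

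The result is within distance $2\pi/100+2\cdot10^{-2}<0.09$ of the product state with phases $\exp(2\pi\mathrm i\langle u,\mu'\rangle/(100\theta))$. Inverse Fourier transforms therefore give each coordinate of $\mu'$ within $100\theta$ with probability at least $8/\pi^2-0.09>0.7$. Coordinatewise medians of $O(\log(2m/\epsilon))$ repetitions have Euclidean error at most $100\theta\sqrt m=\sqrt{\epsilon S}/4$ in every iteration, except with total probability $10^{-4}$.
\end{proof}

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Multiple and ridge regression, upper bound]\label{thm:upper}
Let $\epsilon\in(0,1)$, $\lambda\ge0$ and $1\le s\le d$. On inputs with $\sd_\lambda(A)\le s$, a quantum algorithm
\begin{itemize}
\item outputs an $\epsilon$-solution with probability at least $0.999$, and
\item makes $O(\min\{n,\sqrt{n\,k(\epsilon)}\})$ row queries.
\end{itemize}
\end{theorem}

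\begin{proof}
Reading the whole input takes $n$ queries, so we only need the second bound. Apply Lemma~\ref{lem:solve} with $c_i=b_i$ and $G=0$ to obtain $X_0$. For $j=1,\dots,J=\lceil\log_2(2000/\epsilon)\rceil$, do the following.
\begin{itemize}
\item Apply Lemma~\ref{lem:grad} at $X_{j-1}$ with $\eta_j=2^{-j}/8$, obtaining $\wh G$.
\item Apply Lemma~\ref{lem:solve} with $c_i=0$ and the matrix $\wh G$, obtaining $\wh Z$. Set $X_j=X_{j-1}-\wh Z$.
\end{itemize}

Let $e_j=\E\|X_j-X^*\|_M^2$, so that $e_0\le\OPT/32$. In iteration $j$ we have $Z^*=M^\dagger\wh G=X_{j-1}-X^*+E$, where $\E\|E\|_M^2\le\eta_j(\OPT+e_{j-1})$. Also $\Phi=\|Z^*\|_M^2$. Since $X_j-X^*=-E-(\wh Z-Z^*)$,
\[ e_j\le2\,\E\|E\|_M^2+\frac2{32}\big(2e_{j-1}+2\,\E\|E\|_M^2\big)\le\frac{e_{j-1}}8+3\eta_j(\OPT+e_{j-1}). \]
By induction, $e_j\le2^{-j}\OPT$. By Markov's inequality, $X_J$ is an $\epsilon$-solution except with probability $1/2000$. If $\OPT=0$, it is exact almost surely.

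The costs of the iterations grow geometrically, so the whole scan has cost $O(\sqrt{n\,k(\eta_J)})=O(\sqrt{n\,k(\epsilon)})$. One application of Lemma~\ref{lem:sim} finishes the proof.
\end{proof}

\begin{theorem}[Linear regression, upper bound]\label{thm:linear}
Let $n\ge d$, $\epsilon\in(0,1)$ and $Q=\min\{n,\sqrt{nd}\,\epsilon^{-1/4}\}$. Linear regression with row sparsity $r$ can be solved with probability $0.999$
\begin{itemize}
\item with $O(Q)$ row queries, or $O(rQ)$ entry queries;
\item by a second algorithm, in time $\wt O(dQ+d^\omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first item is Theorem~\ref{thm:upper} with $N=1$, $\lambda=0$ and $s=d$. The second is Lemma~\ref{lem:time}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sub:compose} builds a hard decoding problem, and Section~\ref{sub:reduce} embeds it in regression. Section~\ref{sub:hide} hides a bit among the entries of a row. Section~\ref{sub:lowermain} combines these constructions.

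\subsection{A Hard Decoding Problem}\label{sub:compose}

We use the composition theorem of \cite{hls07} and \cite[Lemma 5.2]{lmr11}. Our outer functions are partial and our inner functions may differ from one another, so we include the proof.

\begin{lemma}[Composition]\label{lem:compose}
Let $F$ be a function on a subset of $\{0,1\}^D$. Let $g_1,\dots,g_D$ be Boolean-valued functions on finite sets of strings, with $\Adv(g_i)\ge q>0$. Then $\Adv(F(g_1,\dots,g_D))\ge q\Adv(F)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be optimal for $F$. Let $Z_i$ be the $g_i^{-1}(0)\times g_i^{-1}(1)$ block of an optimal matrix for $g_i$, scaled so that $\|Z_i\|=1$. Then $\|Z_i\circ\Delta_j\|\le1/q$. Set $Z_i^{01}=Z_i$ and $Z_i^{10}=Z_i^\top$, and let $Z_i^{00}$ and $Z_i^{11}$ be identity matrices.

Let $\Gamma'$ have $(x,y)$ block $\Gamma_{xy}\bigotimes_iZ_i^{x_iy_i}$. Compressing the blocks to tensor products of top singular vectors of the $Z_i$ recovers $\Gamma$. Hence $\|\Gamma'\|\ge\|\Gamma\|$.

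Now filter $\Gamma'$ by position $j$ of the $i$-th inner string. This removes the blocks with $x_i=y_i$ and replaces $Z_i$ by $Z_i\circ\Delta_j$. Every matrix of norm at most one can be written as $(V^0)^\top V^1$ with isometries $V^0,V^1$. Do this for $q\,Z_i\circ\Delta_j$ and for each $Z_l$ with $l\ne i$, and put $V_x=\bigotimes_lV_l^{x_l}$. The filtered matrix has blocks $q^{-1}(\Gamma\circ\Delta_i)_{xy}V_x^\top V_y$. It is a compression of $q^{-1}(\Gamma\circ\Delta_i)\otimes I$, so its norm is at most $1/q$. Thus $q\Gamma'$ is feasible.
\end{proof}

\begin{definition}[Decoding problem]
Fix a code $\mathcal C\subseteq\{\pm1\}^D$ with Hamming distance at least $D/4$ and $|\mathcal C|\ge2^{D/6}$. It exists by the Gilbert--Varshamov bound. An input to $\mathsf{Dec}_{D,m,t}$ consists of $D$ \emph{cells}. Each cell is a pair $z^+,z^-\in\{0,1\}^m$ whose Hamming weights are $(t,t-1)$ or $(t-1,t)$. The $D$ differences $|z^+|-|z^-|$ are promised to form a word $x\in\mathcal C$, and the task is to output $x$.
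\end{definition}

Any real vector at Euclidean distance less than $\sqrt D/2$ from $x$ determines $x$.

\begin{lemma}\label{lem:dec}
If $m\ge2t\ge2$, then $\Adv(\mathsf{Dec}_{D,m,t})=\Omega(D\sqrt{mt})$.
\end{lemma}

\begin{proof}
For one cell we use the method of Ambainis \cite{amb02}. Join an input of weights $(t,t-1)$ to all inputs obtained by moving a one from $z^+$ to $z^-$. This bipartite graph is regular of degree $t(m-t+1)$. The edges that change a given position form a subgraph with degrees at most $t$ on one side and at most $m-t+1$ on the other. So one cell has adversary bound at least $\sqrt{t(m-t+1)}\ge\sqrt{mt/2}$.

Identifying a word of $\mathcal C$ takes $\Omega(D)$ queries, by Part 2 of Lemma~\ref{lem:poly}. Now apply Part 1 of Lemma~\ref{lem:adv} and Lemma~\ref{lem:compose}.
\end{proof}

\subsection{From Decoding to Regression}\label{sub:reduce}

Let $\epsilon\le10^{-6}$, $c=10^{-3}$ and $K=c\min\{n,k(\epsilon)\}$. Assume $n\ge1000$, so that $K\ge1$. Define
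\[ d'=\min\{d,\lfloor K\rfloor\},\quad N'=\min\{N,\lfloor K/d'\rfloor\},\quad D=d'N',\quad t=\lfloor K/D\rfloor,\quad m=\lfloor n/(2D)\rfloor. \]
Then $K/2\le Dt\le K$ and $m\ge\max\{2t,n/(4D)\}$. Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:hard}
\Adv(\mathsf{Dec}_{D,m,t})=\Omega(\sqrt{nK})=\Omega(\min\{n,\sqrt{n\,k(\epsilon)}\}).
\end{equation}
We also have
\begin{equation}\label{eq:par}
\epsilon Dt^2\le c\min\{s,d'\},
\end{equation}
by checking three cases.
\begin{itemize}
\item If $d'<d$, then $t=1$ and $D=d'$. Use $D\le K\le cs/\epsilon$ and $\epsilon\le c$.
\item If $d'=d$ and $N'<N$, then $t=1$ and $D\le K\le cs/\epsilon$.
\item If $d'=d$ and $N'=N$, then $Dt^2\le K^2/(dN)\le c^2s/\epsilon$.
\end{itemize}

Index the cells by $(j,l)\in[d']\times[N']$, and view $x$ as a $d'\times N'$ matrix. Each bit $z$ in the half $z^\pm$ of cell $(j,l)$ gives one row
\[ (a_i,b_i)=z\cdot(\alpha e_j,\pm e_l), \]
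where $e_j,e_l$ are standard basis vectors. All remaining rows and columns are zero. Put $u=N'(2t-1)$. On the columns in use,
\[ A^\top A=\alpha^2uI,\qquad A^\top B=\alpha x,\qquad \|B\|_F^2=d'u\le2Dt. \]
The statistical dimension is $s'=d'\alpha^2u/(\alpha^2u+\lambda)$. If $\lambda>0$, choose $\alpha>0$ so that $s'=\min\{s,d'\}/2$. If $\lambda=0$, we assume $s=d$ and take $\alpha=1$, so that $s'=d'$.

\begin{lemma}\label{lem:reduce}
Every $\epsilon$-solution of this instance determines $x$.
\end{lemma}

\begin{proof}
Restrict the solution to its $d'\times N'$ block $X$. This does not increase the error, since $M$ is diagonal. With $\kappa=\alpha^2u+\lambda=\alpha^2d'u/s'$, we have $X^*=\alpha x/\kappa$ and $\kappa\|X-X^*\|_F^2\le\epsilon\OPT\le\epsilon d'u$. By Eq.~\eqref{eq:par},
\[ \Big\|\frac\kappa\alpha X-x\Big\|_F^2\le\frac{\epsilon(d'u)^2}{s'}\le\frac{4\epsilon D^2t^2}{s'}\le8cD<\frac D4.\qedhere \]
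\end{proof}

\subsection{Hiding a Bit in a Row}\label{sub:hide}

In the instance above, a single entry reveals a whole row. We now make this take $\Omega(h)$ entry queries, by adding a vector from a fixed $h$-dimensional subspace. Let $h\ge4$, $p=2h+N$ and $q=\lfloor h/4\rfloor$.

\begin{lemma}\label{lem:matrix}
There is a matrix $C\in\R^{h\times(h+N)}$ with the following properties.
\begin{itemize}
\item Its entries have $O(\log p)$ bits and absolute value at most $p$.
\item Each of its $(h-q)\times q$ submatrices has least singular value at least $p^{-5}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take independent standard Gaussian entries. In a fixed submatrix, the distance from one column to the span of the others is the norm of $h-2q+1\ge h/2$ standard Gaussians. It is below $p^{-4}$ with probability at most $p^{-2h}$. There are at most $p^{2q+1}\le p^h$ choices of submatrix and column. So with positive probability all these distances are at least $p^{-4}$ and all entries lie in $[-p,p]$.

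The squared Frobenius norm of the pseudoinverse of a submatrix is the sum of its $q$ inverse squared distances. Hence its least singular value is at least $p^{-4}/\sqrt q\ge2p^{-5}$. Rounding the entries to a dyadic grid of spacing in $[p^{-6}/2,p^{-6}]$ changes singular values by at most $p^{-5}$.
\end{proof}

\begin{lemma}[Hiding a bit]\label{lem:hide}
Assume the following setting.
\begin{itemize}
\item $v\in\{0,\pm1\}^{h+N}$ has two nonzero entries.
\item $w(y,z)=(y,\ C^\top y+zv)\in\R^p$ for $y\in\R^h$ and $z\in\R$.
\item $0<\nu<1/(2p^2)$, and $[\,\cdot\,]$ rounds each coordinate to a nearest odd multiple of $\nu$, with ties rounded up.
\item $R=800p^7$.
\end{itemize}
Then the function $g_v([w(y,z)])=z$, for $\|y\|_\infty\le R$ and $z\in\{0,1\}$, is well defined, and $\Adv(g_v)=\Omega(h)$.
\end{lemma}

\begin{proof}
If $(\wt y,\wt w)=[w(y,z)]$, then
\begin{equation}\label{eq:round}
\|\wt w-C^\top\wt y-zv\|_\infty\le(1+hp)\nu\le p^2\nu<1/2,
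\end{equation}
so the string determines $z$. By Part 1 of Lemma~\ref{lem:adv}, it remains to rule out an algorithm for $g_v$ with at most $q/2$ queries.

Suppose one exists. For arbitrary real $y$ and $z$, let $P(y,z)\in[0,1]$ be its acceptance probability on $[w(y,z)]$, where any value outside its finite alphabet is replaced by a fixed symbol. By Part 1 of Lemma~\ref{lem:poly}, $P=\sum_SP_S$ over sets $S\subseteq[p]$ with $|S|\le q$. Each $P_S$ is bounded and depends only on the coordinates of $w(y,z)$ in $S$.

For each $S$, choose $h-q$ rows of $C$ that avoid the coordinates of $y$ in $S$, and $q$ columns that cover the other coordinates in $S$. Lemma~\ref{lem:matrix} gives a vector $\delta_S$, supported on these rows, such that $\|\delta_S\|_2\le2p^5$ and $w(\delta_S,0)$ agrees with $w(0,1)$ on $S$. By linearity,
\[ P_S(y,z)=P_S(y+z\delta_S,0). \]

Let $\beta=1/(40p^6)$. Draw the coordinates of $y$ independently from the Fej\'er density $(1-\cos\beta x)/(\pi\beta x^2)$, and let $\varphi$ be their joint density. Then
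\[ \Psi(z):=\E_yP(y,z)=\sum_S\int P_S(y,0)\,\varphi(y-z\delta_S)\,dy. \]
We use two classical facts about an entire function $F$ of exponential type at most $\tau$ \cite{boa54}. The Plancherel--P\'olya inequality says that $\int_\R|F(x+\mathrm ib)|\,dx\le e^{\tau|b|}\int_\R|F(x)|\,dx$. Bernstein's inequality says that $\sup_\R|F'|\le\tau\sup_\R|F|$.

The Fej\'er density has type $\beta$, and $\beta\|\delta_S\|_1\le1/20$. By the first fact, each term of the sum extends to an entire function of $z$ bounded by $\|P_S\|_\infty e^{|z|/20}$. So $\Psi$ has type at most $1/20$, however large the individual terms are. Since $0\le\Psi\le1$ on $\R$, the second fact gives $|\Psi(1)-\Psi(0)|\le1/20$.

On the other hand, $\Pr[\|y\|_\infty>R]\le4h/(\pi\beta R)\le1/20$. Correctness of the algorithm gives $\Psi(1)-\Psi(0)\ge1/3-1/10$, a contradiction.
\end{proof}

\subsection{Main Result}\label{sub:lowermain}

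\begin{theorem}[Row queries, lower bound]\label{thm:row}
Let $\epsilon\le10^{-6}$. Let either $\lambda>0$ and $1\le s\le d$, or $\lambda=0$ and $s=d$. Finding an $\epsilon$-solution with probability $2/3$ on all inputs with $\sd_\lambda(A)\le s$ requires $\Omega(\min\{n,\sqrt{n\,k(\epsilon)}\})$ row queries.
\end{theorem}

\begin{proof}
For $n<1000$, it is enough that one query is necessary. Otherwise use the instance of Section~\ref{sub:reduce}. A row query can be simulated by two queries to the input of $\mathsf{Dec}_{D,m,t}$, so Lemma~\ref{lem:reduce} and Eq.~\eqref{eq:hard} give the bound.
\end{proof}

\begin{theorem}[Entry queries, lower bound]\label{thm:entry}
Let $\epsilon\le10^{-6}$, $n\ge d\ge r\ge1$, $\lambda=0$ and $s=d$. Finding an $\epsilon$-solution with probability $2/3$ requires $\Omega(r\min\{n,\sqrt{n\,k(\epsilon)}\})$ entry queries, even when
\begin{itemize}
\item each row of the design matrix has at most $r$ nonzero entries, and
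\item each input entry has $O(\log(nN/\epsilon))$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
If $r<8000$, use Theorem~\ref{thm:row}, whose instances have row sparsity one. Otherwise replace $d$ and $r$ by $\lfloor d/1000\rfloor$ and $\lfloor r/1000\rfloor$, padding with zero columns. This changes the bound by a constant factor, so we may assume $n\ge1000d$ and $r\ge8$.

Put $h=\lfloor r/2\rfloor$ and $d_1=h\lfloor d/(2h)\rfloor\in[d/4,d/2]$. Let $(A,B)$ be the instance of Section~\ref{sub:reduce} with $n-d_1$ rows and $d_1$ columns. Here $K\ge d_1$, so $d'=d_1$ and $A^\top A=uI$. We pad $x$ with zero columns, so that $A^\top B=x$.

\emph{Construction.} Split the columns of $A$ into groups of $h$, and give each group $h$ new mask columns. A row belonging to a cell is supported on one group and on the response columns. On these $h+N$ columns it equals $z_iv_i$, for an input bit $z_i$ and a fixed vector $v_i$. Replace the row by any string $(\wt y_i,\wt w_i)\in g_{v_i}^{-1}(z_i)$, placing $\wt w_i$ in these columns and $\wt y_i$ in the mask columns of the group. We take $\nu$ to be the largest power of two not exceeding $1/(100np^3)$. Rows that belong to no cell remain zero.

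Let $Y$ be the matrix formed by the mask columns. Let $C_A\in\R^{d_1\times d_1}$ be block diagonal, with the first $h$ columns of $C$ as each block. Let $C_B\in\R^{d_1\times N}$ be a stack of copies of the last $N$ columns of $C$. Let $\Lambda$ be the least power of two with $\Lambda\ge2R\sqrt{nh/\epsilon}$, so that $\|Y\|^2\le\epsilon\Lambda^2$. After we append $d_1$ fixed rows, the instance is
\[ A'=\begin{bmatrix}Y&\wt A+YC_A\\ \Lambda I&\Lambda C_A\end{bmatrix},\qquad B'=\begin{bmatrix}\wt B+YC_B\\ \Lambda C_B\end{bmatrix}. \]
These equations define $\wt A$ and $\wt B$. By Eq.~\eqref{eq:round}, both $\|\wt A-A\|_F$ and $\|\wt B-B\|_F$ are at most $p^2\nu\sqrt{np}\le\mu:=1/(100\sqrt n)$.

The matrix $A'$ has $n$ rows, $2d_1\le d$ columns and row sparsity at most $2h\le r$. All entries have $O(\log(nN/\epsilon))$ bits. Odd multiples of $\nu$ are nonzero, so the positions of the nonzero entries do not depend on the input, and position queries reveal nothing.

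\emph{Removing the masks.} Write a solution as $(V,X)$, following the two column blocks of $A'$, and put $U=V+C_AX-C_B$. The objective becomes
\[ f'(V,X)=\|\wt AX-\wt B+YU\|_F^2+\Lambda^2\|U\|_F^2. \]
Taking $U=0$ shows that its minimum is at most $\min_X\|\wt AX-\wt B\|_F^2$. The triangle inequality and Cauchy--Schwarz give
\[ \|\wt AX-\wt B\|_F^2\le(1+\|Y\|^2/\Lambda^2)f'(V,X)\le(1+\epsilon)f'(V,X). \]
So if $(V,X)$ is an $\epsilon$-solution for $(A',B')$, then $X$ is a $3\epsilon$-solution for $(\wt A,\wt B)$.

\emph{Decoding.} The singular values of $\wt A$ lie in $[0.99\sqrt u,1.01\sqrt u]$, and $\|\wt B\|_F\le1.01\sqrt{d_1u}$. Since $\|\wt AX\|_F\le2.01\|\wt B\|_F$, we get $\|X\|_F\le3\sqrt{d_1}$. The normal equations and Eq.~\eqref{eq:par} give
\[ \|\wt A^\top(\wt AX-\wt B)\|_F^2\le3\epsilon\|\wt A\|^2\|\wt B\|_F^2\le4\epsilon d_1u^2\le16cD. \]
Using $d_1u\le n$, we also have $\|\wt A^\top\wt A-uI\|\le3\mu\sqrt u$ and $\|\wt A^\top\wt B-x\|_F\le3\mu\sqrt n$. Therefore
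\[ \|uX-x\|_F\le\sqrt{16cD}+12\mu\sqrt n\le0.13\sqrt D+0.12<\sqrt D/2, \]
and $X$ determines $x$.

A regression algorithm thus computes the composition of $\mathsf{Dec}_{D,m,t}$ with the functions $g_{v_i}$, and each of its entry queries reads at most one symbol of the composed input. By Lemma~\ref{lem:compose}, Lemma~\ref{lem:hide} and Eq.~\eqref{eq:hard}, this composition has adversary bound $\Omega(h\min\{n,\sqrt{n\,k(\epsilon)}\})$. Part 1 of Lemma~\ref{lem:adv} completes the proof.
\end{proof}

\end{document}
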